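# Empirical Minimization in Invariant Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett and Mendelson constructed a class in which the empirical minimizer is far more accurate than a comparison of empirical and true risks can show. We prove that a polynomial gap of this kind occurs in a broad family of nonparametric problems. Consider a convex class with sup-norm entropy $O(\epsilon^{-p})$, $p>2$, that is closed under the translations of a torus or the contracting homotheties of a convex body. Assume a convex loss with subgaussian slope and quadratic risk, a Hölder-regular distribution with positive design density, and a smooth target in the interior of the class. Then the expected excess risk is $O(n^{-2/(2+p)}+n^{-(1+\gamma)/p})$ for some $\gamma>0$, which improves the Birgé–Massart rate $n^{-1/p}$ by a power of $n$. Without invariance the conclusion is false. For uniform design and homogeneous noise on the torus, with integer smoothness $s$ and $d\ge 2s+2$, we find the best possible $\gamma$. For Gaussian least squares with uniform design over Hölder balls of integer order $s<d/2$ on the cube, we determine the dimensions in which the minimax rate is attained at all smooth interior targets.

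**Keywords:** empirical minimization, error bounds, non-Donsker classes, isomorphic coordinate projections.

## 1 Introduction

Let $F$ be a class of real functions on a set $\mathcal X$, let $\ell$ be a loss, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with common law $P$. Write $\ell_f(x,y)=\ell(f(x),y)$, and let $P_n$ be the empirical measure. The *target* $f^*$ minimizes $P\ell_f$ over $F$, and an *empirical minimizer* $\hat f$ minimizes $P_n\ell_f$. With $\mathcal L_f=\ell_f-\ell_{f^*}$, our subject is the expected excess risk
$$\mathcal R_n=\mathbb E\,P\mathcal L_{\hat f}.$$

The usual way to bound it is structural. One finds a level $\lambda$ such that, with high probability,
$$P\mathcal L_f\le\max\{2P_n\mathcal L_f,\lambda\}\qquad\text{for all }f\in F,\tag{1.1}$$
and deduces that $P\mathcal L_{\hat f}\le\lambda$; see [1, 2, 11]. When the risk is quadratic and $F$ has sup-norm entropy of order $\epsilon^{-p}$, two rates appear:
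$$\epsilon_n^2=n^{-2/(2+p)}\qquad\text{and}\qquad r_n=n^{-1/p}.$$
The first is the minimax rate in the standard regression models, and the structural method gives it for $p<2$. For $p>2$ the method gives only the second, slower rate, which goes back to Birgé and Massart [4]. This is the situation for functions of smoothness $s$ in $d>2s$ variables, where $p=d/s$.

Bartlett and Mendelson [2] showed that (1.1) can miss the truth. The minimizer responds to differences in complexity between parts of the class, so a large complexity near $f^*$ need not harm it. Their example, and the later one in [3], were built for the purpose. They leave open how widespread the gap is among the classes used in statistics, and which property of a class produces it.

We show that convexity and symmetry produce it. Suppose that $p>2$, and that $F$ is convex and closed under the translations of a torus or the contracting homotheties of a convex body. Suppose also that the loss is convex with subgaussian slope and quadratic risk, that $P$ is Hölder-regular with positive design density, and that $f^*$ is a smooth interior point of $F$. Theorem 3.2 states that
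$$\mathcal R_n\le C\left(\epsilon_n^2+r_n^{1+\gamma}\right)\tag{1.2}$$
for some $\gamma>0$. It applies to Hölder and Sobolev balls and to Lipschitz convex or monotone functions. The loss may be squared, logistic or quantile, and maximum likelihood density estimation on the torus is included.

No structural argument can give (1.2). If $F$ contains a Hölder ball of order $d/p$ around $f^*$ and the noise is nondegenerate, then (1.1) fails for $\lambda<cr_n$ (Theorem 2.2).

The mechanism is as follows. The minimizer lowers its empirical risk by about $r_n$ by fitting the noise at very small scales. If we move the sample slightly, minimize, and move the result back, we obtain a member of $F$ that fits the noise almost as well. Averaging over the moves preserves this gain and makes the bias smooth. A smooth bias can then be subtracted while giving up only a small fraction of the gain. Thus the minimizer has little to win by being biased.

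We also identify the limits of (1.2), for Gaussian least squares with uniform design and integer $s<d/2$. On the torus, $\gamma=2/(2s+d+2)$ is valid at sufficiently smooth interior targets, and it cannot be increased when $d\ge 2s+2$. If invariance is dropped, the risk can be of order $r_n$ for infinitely many $n$ (Theorem 4.1). For the Hölder ball on the cube we prove, at smooth interior targets, the stronger bound
$$\mathcal R_n\le C\left(n^{-2s/(2s+d)}+n^{-(2s+1)/(2d)}\right).$$
Whenever the second term is of larger order, it is attained at a polynomial target (Theorem 5.1).

These results concern a fixed target. In convex and Lipschitz regression the worst case over targets has order $r_n$, as shown by Kur, Gao, Guntuboyina and Sen [12] (for convex functions, up to logarithms) and by Wang [17]. Wang also finds a fixed nonsmooth Lipschitz target whose risk is within logarithms of $r_n$, so a smoothness assumption is to be expected. Han [9] improves on [4] for classes in which the entropy integral overestimates the empirical process. In the classes of Theorem 2.2 it does not.

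The direct approach of [2] was developed for convex sets by Chatterjee [7] and by Prasadan and Neykov [15]. Kur, Putterman and Rakhlin [13] showed that the variance of least squares over a convex class is $O(\epsilon_n^2)$ under mild conditions. Lemma 3.3 extends their result to other losses. Our main contribution is the bound on the bias.

The closest earlier work is that of Cheng and Zhang [8], on Gaussian least squares over bounded convex functions on the cube with uniform design. They obtain a polynomial improvement at strongly convex targets with a Hölder Hessian, and the exact rate $n^{-5/(2d)}$ when the Hessian is Lipschitz and $d\ge6$. Three ideas used below appear there: averaging translated fits, passing to a periodic problem, and locating the error in a boundary strip. Their proofs rely on the geometry of convex functions, whereas Theorem 3.2 needs no description of the members of $F$.

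### 1.1 Assumptions and concentration inequalities

Throughout, $\mathcal X$ is a compact metric space, $Y$ takes values in a standard Borel space, $\mu$ is the law of $X$, and $\|\cdot\|$ is the norm of $L_2(\mu)$. The class $F\subset C(\mathcal X)$ is convex and compact, and its members take values in a compact interval $I$ of length at most $A$, where $A\ge1$. The losses $\ell_f$ are integrable, and $\hat f$ is any measurable minimizer. We assume the following.

**(E)** For some $p>2$ and all $\epsilon>0$, $F$ contains a sup-norm $\epsilon$-net of size at most $\exp(A\epsilon^{-p})$.

**(L)** Each $\ell(\cdot,y)$ is convex on $I$. Its right derivative $\ell'$ (the left derivative at the right endpoint) satisfies $|\ell'(a,y)|\le K(y)$. For all $x$ and all $a<a'$ in $I$,
$$\mathbb E\big[e^{K(Y)^2/A}\,\big|\,X=x\big]\le2,\qquad \frac1A\le\frac{\mathbb E[\ell'(a',Y)-\ell'(a,Y)\mid X=x]}{a'-a}\le A.$$

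We use three standard estimates, whose short proofs are in the appendix.

**Lemma 1.1** *Suppose that $|h_j(x,y)|\le(1+K(y)^2)w_j(x)$ and $0\le w_j\le C$ for $j\le N$. Then, for $0<\theta\le1$,*
$$\mathbb E\max_j\left(|(P_n-P)h_j|-\theta\|w_j\|^2\right)\le \frac{C\log(2N)}{\theta n}.$$

**Lemma 1.2** *Let $U_1,\dots,U_N$ be functions of the sample. Suppose that each changes by at most $\epsilon(K(y)+K(y'))/n$ when one observation $(x,y)$ is replaced by $(x',y')$. Then $\mathbb E\max_j|U_j-\mathbb EU_j|\le C\epsilon\sqrt{\log(2N)/n}$.*

**Lemma 1.3** *Let $(h_f)_{f\in F}$ be a centered process with $h_{f^*}=0$ and $|h_f-h_g|\le e\|f-g\|_\infty$ for a random variable $e$. Then independent copies $h^{(i)}$ satisfy*
$$\mathbb E\sup_{f\in F}\Big|\frac1n\sum_{i=1}^nh_f^{(i)}\Big|\le C(\mathbb Ee^2)^{1/2}r_n.$$

When smoothness is involved, $\mathcal X$ is the torus $\mathbb T^d$ or a convex body in $\mathbb R^d$. Derivatives are weak, and tensors carry the Euclidean norm. The Hölder norm $\|f\|_s$ is the largest of the numbers $\|D^jf\|_\infty$, $j\le\lfloor s\rfloor$, and, for noninteger $s$, the $(s-\lfloor s\rfloor)$-Hölder constant of $D^{\lfloor s\rfloor}f$. Its unit ball is $B_s$. We use the interpolation inequality [10, Appendix A]
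$$\|g\|_s\le C\|g\|_\infty^{1-s/s'}\|g\|_{s'}^{s/s'},\qquad 0<s<s'.\tag{1.3}$$
The letters $c,C$ denote positive constants that are not the same at each occurrence. Unless stated otherwise, they depend only on $A$, $p$, the domain and the smoothness exponents.

## 2 Comparing empirical and true averages

Let $\zeta=\ell'(f^*(X),Y)$, and split the excess loss as
$$\mathcal L_f=\zeta\,(f-f^*)+R_f.$$
By (L), $R_f\ge0$ and
$$\frac1{2A}\|f-f^*\|^2\le PR_f\le\frac A2\|f-f^*\|^2.\tag{2.1}$$
Since $F$ is convex and $f^*$ is optimal, $P\zeta(f-f^*)\ge0$. In particular, the excess loss class has Bernstein type 1 in the sense of [2]. We show that the empirical and true averages of $R_f$ are comparable down to level $\epsilon_n^2$, while the linear term destroys the comparison at level $r_n$.

### 2.1 The quadratic part

For $f,g\in F$, put $M_{f,g}(x,y)=(f(x)-g(x))\big(\ell'(f(x),y)-\ell'(g(x),y)\big)$. The subgradient inequality gives
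$$M_{f^*,(f+f^*)/2}\le R_f\le M_{f^*,f},\qquad \ell_f+\ell_g-2\ell_{(f+g)/2}\ge\tfrac12M_{(3f+g)/4,\,(f+3g)/4}.\tag{2.2}$$

**Lemma 2.1** *For any random $f,g\in F$, which may depend on the sample,*
$$c\,\mathbb E\|f-g\|^2-C\epsilon_n^2\le\mathbb EP_nM_{f,g}\le C\,\mathbb E\|f-g\|^2+C\epsilon_n^2.$$

**Proof:** Write $\epsilon=\epsilon_n$. Take an $\epsilon$-net of size at most $\exp(An\epsilon^2)$, and let $f_0,g_0$ be net points approximating $f,g$. At each $x$, the interval with endpoints $f(x),g(x)$ lies between
$$[\min(f_0,g_0)+\epsilon,\ \max(f_0,g_0)-\epsilon]\quad\text{and}\quad I\cap[\min(f_0,g_0)-\epsilon,\ \max(f_0,g_0)+\epsilon].$$
The first of these may be empty. Their lengths $w^-(x)$ and $w^+(x)$ differ from $|f-g|(x)$ by at most $4\epsilon$.

The quantity $(a'-a)(\ell'(a',y)-\ell'(a,y))$ increases with the interval $[a,a']$. Its values $M^\pm$ on the two intervals, taken as zero on an empty one, therefore satisfy $M^-\le M_{f,g}\le M^+$. Moreover, $M^\pm\le2Kw^\pm$ and $\|w^\pm\|^2/A\le PM^\pm\le A\|w^\pm\|^2$. Now apply Lemma 1.1, with $\theta=1/(2A)$, to the functions $M^\pm$ arising from all pairs of net points. ∎

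### 2.2 The linear part

Let $\mathcal X$ be the torus or a convex body. Assume that $\mu$ has a density bounded by $A$ and that $\mathbb E[\min(|\zeta|,1)\mid X]\ge1/A$. Call $X_i$ *isolated* if no other sample point lies within $3n^{-1/d}$ of it. Fix a smooth $\varphi_0$, supported in the unit ball, with $\varphi_0(0)=1$, and set
$$\beta(x)=-c\,n^{-s/d}\sum_{X_i\text{ isolated}}\operatorname{sign}(\zeta_i)\,\varphi_0\big(n^{1/d}(x-X_i)\big).$$
The supports are separated. So for small $c$ we have $\|\beta\|_s\le1$, and $|D^j\beta|\le Cn^{-(s-j)/d}$ for $j\le s$.

For large $n$, and conditionally on $(X_i,Y_i)$, the point $X_i$ is isolated with probability at least $c$. By a packing argument, moving one point changes the status of at most $C$ others. The bounded differences inequality, applied to the sum of $\min(|\zeta_i|,1)$ over isolated points, gives
$$P_n\zeta\beta\le-cn^{-s/d}\quad\text{with probability at least }1-e^{-cn}.\tag{2.3}$$

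**Theorem 2.2** *Under these assumptions, let $s<d/2$ and $f^*+B_s/A\subset F$. With probability tending to one, some $f\in F$ satisfies $P_n\mathcal L_f<0$ and $P\mathcal L_f\ge cn^{-s/d}$.*

**Proof:** Put $r=n^{-s/d}$. For a small constant $\kappa$, let $f=f^*+\beta/(2A)+\kappa\sqrt r$ and $g=f^*+2\kappa\sqrt r$. For large $n$ both belong to $F$, and $f^*+\kappa\sqrt r/2\le f\le g$. Hence $P\mathcal L_f\ge\kappa^2r/(8A)$ and $R_f\le R_g$.

The function $R_g$ is deterministic, with $PR_g\le2A\kappa^2r$ and $PR_g^2\le Cr$. Also $P\zeta=0$, because small constants of either sign may be added to $f^*$. By (2.3) and Chebyshev's inequality,
$$P_n\mathcal L_f\le-cr+2A\kappa^2r+O_P\big(\sqrt{r/n}\big),$$
which is negative with probability tending to one if $\kappa$ is small. ∎

Thus, when $p=d/s$, the coordinate projection is not an isomorphism on the excess losses with expectation at least $cr_n$, whatever distortion is allowed.

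## 3 Empirical minimization under invariance

For $0<t\le1/2$, define maps of $\mathcal X$ into itself by
$$\tau_{t,\omega}(x)=\begin{cases}x+t\omega,\quad\omega\in\mathbb R^d,&\text{on the torus,}\\(1-t)x+t\omega,\quad\omega\in\mathcal X,&\text{on a convex body.}\end{cases}$$

**Definition 3.1** *The class $F$ is invariant if $f\circ\tau_{t,\omega}\in F$ for all $f\in F$ and all $t,\omega$.*

The following is our main result.

**Theorem 3.2** *Assume (E) and (L), let $F$ be invariant, and let $\mu$ have a density with values in $[1/A,A]$. Suppose that, for some $s>0$ and $0<\alpha\le1$, $\|f^*\|_{s+\alpha}\le A$ and*
$$f^*+\phi\in F\quad\text{whenever }\phi\in\operatorname{span}(F-F)\text{ and }\|\phi\|_s\le1/A.\tag{3.1}$$
*Then the following hold.*

1. *$\mathcal R_n=o(n^{-1/p})$.*

2. *Suppose that the density of $\mu$, and the law of $\zeta$ given $X=x$ in the Wasserstein distance $W_2$, are $\alpha$-Hölder in $x$ with constant $A$. Then there is $\gamma>0$, depending only on $d,s,\alpha$, such that for all $n$,*
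$$\mathcal R_n\le C\left(n^{-2/(2+p)}+n^{-(1+\gamma)/p}\right).$$

3. *If $\mathcal X$ is the torus, $\mu$ is uniform, $\zeta$ is independent of $X$ and $\|f^*\|_{s+2}\le A$, this bound holds with $\gamma=2/(2s+d+2)$.*

In particular, in parts 2 and 3 the rate $\epsilon_n^2$ persists beyond $p=2$, up to $p=2(1+\gamma)/(1-\gamma)$.

Each of the following classes is invariant and satisfies (E) with $p=d/s$; see [5, 6, 16] for the entropy bounds.

- The ball $B_s$, for any real $s<d/2$.
- The class $\{\|f\|_\infty\le1,\ \|D^sf\|_{L_q}\le1\}$, for an integer $s$ with $d/q<s<d/2$.
- The convex functions in $B_1$ on a convex body, with $s=2$ and $d\ge5$.
- The coordinatewise increasing functions in $B_1$ on the cube, with $s=1$ and $d\ge3$.

Condition (3.1) holds when $f^*$ satisfies the defining inequalities with uniform slack. For convexity this means that $f^*$ is strongly convex. With nondegenerate noise, Theorem 2.2 applies to all four classes.

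Assumption (L) holds for the squared loss with conditionally subgaussian responses, for the logistic loss, and for the quantile loss when the conditional density of $Y$ is bounded above and below on $I$. It also holds for $\ell(a)=-\log a$ on an interval $I\subset(0,\infty)$. This covers maximum likelihood over Hölder densities on the torus that are bounded below, since the span in (3.1) then consists of functions with integral zero.

The proof has two steps. First we show that $\hat f$ stays close to its pointwise mean $\bar f=\mathbb E\hat f\in F$. As in [2], this is done by comparing the expected minima over different pieces of the class. Then we use an averaged competitor to control $\bar f$. Both lemmas hold on any compact metric space.

**Lemma 3.3** $\ \mathbb E\|\hat f-\bar f\|^2\le C\epsilon_n^2$.

**Proof:** Let $g_1,\dots,g_N$ be an $\epsilon_n$-net with $\log N\le An\epsilon_n^2$, and let $F_j$ be the closed sup-norm ball in $F$ of radius $\epsilon_n$ around $g_j$. Put $U_j=\min_{f\in F_j}P_n(\ell_f-\ell_{g_j})$. Number the net so that $j=1$ minimizes $P\ell_{g_j}+\mathbb EU_j$.

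Let $f_1$ be an empirical minimizer in $F_1$, and choose $J$ with $\hat f\in F_J$. Then
$$P_n(\ell_{f_1}-\ell_{\hat f})=P_n(\ell_{g_1}-\ell_{g_J})+U_1-U_J\le(P_n-P)(\ell_{g_1}-\ell_{g_J})+2\max_j|U_j-\mathbb EU_j|.$$
By Lemmas 1.1 and 1.2, the expectation of the right side is at most $\theta\,\mathbb E\|g_1-g_J\|^2+C\epsilon_n^2/\theta$.

The midpoint of $f_1$ and $\hat f$ belongs to $F$, so
$$P_n(\ell_{f_1}-\ell_{\hat f})\ge P_n\big(\ell_{f_1}+\ell_{\hat f}-2\ell_{(f_1+\hat f)/2}\big).$$
By (2.2) and Lemma 2.1, this has expectation at least $c\,\mathbb E\|g_1-g_J\|^2-C\epsilon_n^2$. Taking $\theta$ small gives $\mathbb E\|\hat f-g_1\|^2\le C\epsilon_n^2$. Since $g_1$ is deterministic, the lemma follows. ∎

**Lemma 3.4** *Assume that $P\zeta(f-f^*)=0$ for all $f\in F$. Let $\tau$ be a random continuous map of $\mathcal X$ into itself such that, almost surely, $F\circ\tau\subset F$ and $\|g\circ\tau\|\le C\|g\|$ for all $g$. Put $Tg=\mathbb E\,g\circ\tau$.*

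*Let $(X,Y)$ and $(X',Y')$ each have law $P$ conditionally on $\tau$, write $\zeta'=\ell'(f^*(X'),Y')$, and set*
$$e=\begin{cases}|\zeta-\zeta'|&\text{if }X'=\tau X,\\|\zeta|+|\zeta'|&\text{otherwise.}\end{cases}$$
*If $\eta>0$ and $f^*+(f^*-T\bar f)/\eta\in F$, then*
$$\mathcal R_n\le C\left(\epsilon_n^2+r_n\big(\eta+(\mathbb Ee^2)^{1/2}\big)\right).$$

**Proof:** Draw $\tau$, and then $n$ conditionally independent copies of the coupled pair. This produces two samples $S$ and $S'$, each of which has law $P^n$ and is independent of $\tau$. Let $\hat f$ and $\hat f'$ be their minimizers, and let $P_n$ refer to $S$. Define
$$\tilde f=\mathbb E[\hat f'\circ\tau\mid S],\qquad v=\tilde f-T\bar f=\mathbb E[(\hat f'-\bar f)\circ\tau\mid S].$$
Since $F$ is closed and convex, $\tilde f\in F$. Our competitor is
$$g=f^*+\frac v{1+\eta}=\frac1{1+\eta}\tilde f+\frac\eta{1+\eta}\Big(f^*+\frac{f^*-T\bar f}\eta\Big)\in F.$$

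Its quadratic part is small. By Jensen's inequality and Lemma 3.3, $\mathbb E\|v\|^2\le C\epsilon_n^2$. Hence $\mathbb EP_nR_g\le C\epsilon_n^2$, by (2.2) and Lemma 2.1.

Its linear part is nearly that of $\hat f$. Put $G=-\mathbb EP_n\zeta(\hat f-f^*)$, so that $|G|\le Cr_n$ by Lemma 1.3. Consider the process
$$h_f=\zeta\,(f-f^*)(\tau X)-\zeta'\,(f-f^*)(X').$$
Given $\tau$, both terms are centered, because $f\circ\tau$ and $f^*\circ\tau$ belong to $F$. Also $h_f$ is $e$-Lipschitz in $f$ for the sup norm. Since $\bar f$ is deterministic, it may be replaced by $f^*$ in the expectation below. Lemma 1.3, applied given $\tau$, then yields
$$\mathbb EP_n\zeta v=\mathbb E\frac1n\sum_i\zeta_i(\hat f'-f^*)(\tau X_i)=-G+\mathbb E\frac1n\sum_ih^{(i)}_{\hat f'}\le-G+C(\mathbb Ee^2)^{1/2}r_n.$$

Take expectations in $P_n\mathcal L_{\hat f}\le P_n\mathcal L_g$. The terms of order $r_n$ almost cancel, and we are left with
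$$\mathbb EP_nR_{\hat f}\le\frac{\eta G}{1+\eta}+C(\mathbb Ee^2)^{1/2}r_n+C\epsilon_n^2.$$
By (2.1), (2.2) and Lemma 2.1, the left side is at least $c\mathcal R_n-C\epsilon_n^2$. ∎

**Proof:** *(of Theorem 3.2)* Let $\psi$ be a smooth probability density. On the torus take it even and supported in the unit ball, and on a convex body take it compactly supported in the interior. Let $\tau=\tau_{t,\omega}$, where $\omega$ has density $\psi$, and call the resulting operator $T_t$. On a convex body,
$$T_tg(x)=t^{-d}\int_{\mathcal X}g(y)\,\psi\Big(\frac{y-(1-t)x}t\Big)dy,$$
and on the torus $T_t$ is a convolution. Differentiating the kernel, and using the Cauchy–Schwarz inequality and (1.3), we get
$$\|T_tg\|_s\le Ct^{-s-d/2}\|g\|.\tag{3.2}$$
The bounds on the density give $\|g\circ\tau\|\le C\|g\|$.

For $f\in F$, the function $T_t(f-f^*)$ is smooth and belongs to $F-F$. By (3.1), small multiples of either sign may be added to $f^*$, so $P\zeta\,T_t(f-f^*)=0$. Letting $t\to0$ shows that $P\zeta(f-f^*)=0$.

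Next we construct the coupling. Given $\tau$, couple $\tau X$ and $X'$ maximally. If $\pi$ is the density of $\mu$, a change of variables shows that they differ with probability at most $Ct+\int|\pi-\pi\circ\tau|$. Let $q_x\in L_2(0,1)$ be the quantile function of $\zeta$ given $X=x$. With an independent uniform variable $V$, put $\zeta=q_X(V)$ and $\zeta'=q_{X'}(V)$. Then draw $Y$ and $Y'$ from their conditional laws given $(X,\zeta)$ and $(X',\zeta')$. The norms of the $q_x$ are bounded by (L), so
$$\mathbb E[e^2\mid\tau]\le Ct+C\int_{\mathcal X}\left(|\pi(x)-\pi(\tau x)|+\|q_x-q_{\tau x}\|_{L_2(0,1)}^2\right)dx.\tag{3.3}$$

By (3.1), Lemma 3.4 applies with any $\eta>A\|T_t\bar f-f^*\|_s$. Since $\|\bar f-f^*\|^2\le2A\mathcal R_n$, (3.2) gives
$$\|T_t\bar f-f^*\|_s\le Ct^{-s-d/2}\sqrt{\mathcal R_n}+\|T_tf^*-f^*\|_s.$$
We insert this in the lemma and absorb $\sqrt{\mathcal R_n}$ into the left side. With $\Delta(t)=(\mathbb Ee^2)^{1/2}+\|T_tf^*-f^*\|_s$, the result is
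$$\mathcal R_n\le C\left(\epsilon_n^2+r_n\Delta(t)+r_n^2t^{-2s-d}\right).\tag{3.4}$$
Also $\|T_tf^*-f^*\|_\infty\le Ct^\alpha$ and $\|T_tf^*\|_{s+\alpha}\le A$. So (1.3) gives $\|T_tf^*-f^*\|_s\le Ct^{\alpha^2/(s+\alpha)}$.

*(1)* The integral in (3.3) tends to zero with $t$, uniformly in $\omega$. This is clear if $\pi$ and $x\mapsto q_x$ are continuous, and it follows in general by approximation in $L_2$. Thus $\Delta(t)\to0$. Divide (3.4) by $r_n$, let $n\to\infty$, and then let $t\to0$.

*(2)* The $L_2$ distance between quantile functions is the $W_2$ distance between the laws, so $\mathbb Ee^2\le Ct^\alpha$. Hence $\Delta(t)\le Ct^b$, where $b=\min\{\alpha/2,\alpha^2/(s+\alpha)\}$. The choice $t=\frac12r_n^{1/(2s+d+b)}$ in (3.4) proves the claim with $\gamma=b/(2s+d+b)$.

*(3)* Here $e=0$. Because $\psi$ is even,
$$\|T_tg-g\|_s\le Ct^2\|g\|_{s+2}.\tag{3.5}$$
So we may take $b=2$. ∎

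## 4 Limits of the direct estimate

In this section and the next, $X$ is uniform, $\ell(a,y)=(a-y)^2/2$, and $Y=f^*(X)+\xi$, where $\xi$ is standard normal and independent of $X$. The order $s\ge1$ is an integer, $d>2s$ and $p=d/s$.

Write $u=\hat f-f^*$. Then $\zeta=-\xi$, $M_{f,g}=(f-g)^2$ and $\mathcal R_n=\frac12\mathbb E\|u\|^2$. The optimality condition for $u$ is
$$P_n(\xi-u)(v-u)\le0\qquad\text{for all }v\in F-f^*.\tag{4.1}$$

One construction shows both that the exponent in Theorem 3.2(3) is optimal and that invariance is needed. In it, lowering a derivative near one point permits larger oscillations everywhere.

**Theorem 4.1** *There is a trigonometric polynomial $f^*$ on $\mathbb T^d$ with $\|f^*\|_s\le1/100$, and there are compact convex classes $F_2$ and $F_0$ between $B_s/5$ and $B_s$, not depending on $n$, with the following properties.*

1. *$F_2$ is invariant. If $d\ge2s+2$, then for infinitely many $n$ its minimizer satisfies $\mathcal R_n\ge c\,r_n^{1+2/(2s+d+2)}$.*
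2. *For infinitely many $n$, the minimizer over $F_0$ satisfies $\mathcal R_n\ge c\,r_n$.*

**Proof:** Let $b=2$ and $E=\mathbb T^d$ in the first case, and $b=0$ and $E=\{0\}$ in the second. Choose $f^*$ with
$$\partial_1^sf^*(x)=m\cos(2\pi x_1)\prod_{j\ge2}\cos^2(\pi x_j),$$
where $m>0$ is so small that $\|f^*\|_s\le1/100$. Then $\partial_1^sf^*(0)=m$ and $\partial_1^sf^*(x)\le m-c|x|^2$.

Fix $\varphi\in C_c^\infty(\mathbb R^d)$ with $\partial_1^s\varphi=1$ on the unit ball. For large $n$, define
$$t=r_n^{1/(2s+d+b)},\qquad\delta=t^{s+b+d/2},\qquad\eta=c_0t^b,\qquad\phi(x)=\eta t^s\varphi(x/t).$$
The rate to be proved is $\delta^2=r_nt^b$, and the conditions on $d$ give $\epsilon_n=o(\delta)$. If $c_0$ is small, then
$$\eta\le\|\phi\|_s\le1/100,\qquad\|\phi\|\le C\delta,\qquad\max_E\partial_1^s(f^*-\phi)\le m-\eta.$$
For the last inequality when $b=2$, consider $|x|\le t$ and $|x|>t$ separately.

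Put $\eta_0=\eta/100$, $\rho=\kappa t$ and $\sigma=1/n$. By (3.5), the constant $\kappa$ can be fixed so that, for large $n$, each of $T_\rho$ and $T_\sigma$ moves each of $f^*$ and $\phi$ by at most $\eta_0$ in $\|\cdot\|_s$.

Take a rapidly increasing sequence $n_k$, and let $\rho_k,\sigma_k$ be the corresponding scales. Define
$$\Gamma_k(f)=\max_E\partial_1^sT_{\rho_k}f+2\|(T_{\sigma_k}-T_{\rho_k})f\|_s,\qquad F_b=\{f\in B_s:\Gamma_k(f)\le1\text{ for all }k\}.$$
Each $\Gamma_k$ is sublinear, continuous in the sup norm, and at most $5\|f\|_s$. So $F_b$ is compact and convex, and it contains $B_s/5$. It is invariant when $E=\mathbb T^d$.

Suppose that $\mathcal R_n=o(\delta^2)$ along a subsequence of the $n_k$. By Lemma 2.1, both $\|u\|$ and $(P_nu^2)^{1/2}$ are $o_P(\delta)$. By (3.2), with probability tending to one,
$$\|u\|\le\delta\qquad\text{and}\qquad\|T_\rho u\|_s\le\eta_0.$$
We claim that on this event, with $n=n_k$,
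$$g=f^*-\phi+(1+\eta/2)T_\sigma u\in F_b.$$

The constraint $\Gamma_k(\hat f)\le1$ gives $2\|(T_\sigma-T_\rho)u\|_s\le1-m+6\eta_0$. The operator $T_\sigma$ commutes with $T_\rho$ and is a contraction for $\|\cdot\|_s$. Therefore
$$\Gamma_k(g)\le(m-\eta+4\eta_0)+8\eta_0+(1+\eta/2)(1-m+6\eta_0)\le1-\eta/2+19\eta_0<1.$$
Also $\|T_\sigma u\|_s\le1/2+4\eta_0$, so $\|g\|_s\le0.6$. For $j>k$, (3.5) and the bound $\|g\|_{s+2}\le C\sigma_k^{-2}$ give $\Gamma_j(g)\le0.6+C\rho_j^2/\sigma_k^2$. For $j<k$, (3.2) gives $\Gamma_j(g)\le0.1+C\sigma_j^{-s-d/2}\delta$. We choose the $n_k$ inductively so that both bounds are at most 1. This proves the claim.

Apply (4.1) with $v=g-f^*$. Since $\|T_\sigma u-u\|_\infty\le C/n$, we obtain
$$\frac\eta2P_n(\xi-u)u\le P_n(\xi-u)\phi+O_P(1/n)=o_P(\delta^2).$$
Now apply (4.1) with $v=\beta/10$. By (2.3), with probability tending to one,
$$P_n(\xi-u)u\ge\tfrac1{10}P_n(\xi-u)\beta\ge cr_n-Cr_n(P_nu^2)^{1/2}\ge cr_n/2.$$
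Since $\eta r_n=c_0\delta^2$, the last two displays contradict each other. ∎

The class $F_0$ has the same entropy and the same Gaussian averages as $B_s$, up to constants. So these quantities, known up to constants, do not determine even the exponent of the risk at a smooth interior target.

## 5 Hölder balls

The classes of Section 4 link the behavior of a function at distant points. When the constraints are local, the gap between the direct and structural estimates is larger.

**Theorem 5.1** *In the Gaussian model of Section 4, let $\mathcal X=[0,1]^d$. Let $\mathcal H$ be a compact convex set of symmetric $s$-tensors, and let*
$$F=\{f:\|f\|_\infty\le1,\ D^sf\in\mathcal H\text{ a.e.}\}.$$
*Suppose that $f^*$ is $C^{s+2}$ on a neighborhood of $\mathcal X$, that $\|f^*\|_\infty<1$, and that $D^sf^*(\mathcal X)$ lies in the interior of $\mathcal H$. Then, with constants that may depend on $\mathcal H$ and $f^*$, the following hold.*

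1. *$\mathcal R_n\le C\big(n^{-2s/(2s+d)}+n^{-(2s+1)/(2d)}\big)$.*
2. *Let $\mathcal H$ be the Euclidean unit ball and $(2s-1)d>2s(2s+1)$. If $f^*(x)=(1-\delta)x_1^s/s!$, with $\delta>0$ small enough in terms of $d$ and $s$, then $\mathcal R_n\ge cn^{-(2s+1)/(2d)}$ for all large $n$.*

For the Euclidean ball and $d>2s$, this settles when least squares attains the minimax rate $n^{-2s/(2s+d)}$ at all such targets. It does so exactly when $d\le6$ if $s=1$, and exactly when $d\le2s+2$ if $s\ge2$.

The proof compares $u$ with the solution of a periodic problem, to which translations can be applied. We begin with the local estimates that permit this comparison.

Assume that $n$ is large, and write $r=r_n$. Partition the cube into cells $Q$ of side $w=1/\lceil n^{1/(2d)}\rceil$. Then $w^{2s}\asymp r$, and the second term in the theorem is of order $rw$. With $q=2d$, put
$$[v]_Q=\Big(\frac1{|Q|}\int_Q(w^{-s}|v|)^q+|D^sv|^q\Big)^{1/q}.$$

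A *weight of scale $h$* is a smooth $\chi$ with $0<\chi\le1/2$ and $|D^j\chi|\le C_0h^{-j}\chi$ for $j\le s$, where $C_0\ge1$ depends only on $d,s$. For a closed set $E\subset\mathbb T^d$, mollifying $\frac12\exp(-\operatorname{dist}(\cdot,E)/h)$ at scale $h$ gives a weight $\chi_{E,h}$ comparable to that function.

**Lemma 5.2** *There is an event $\mathcal A$ of probability at least $1-Ce^{-n^c}$ on which $|Q|/2\le P_nQ\le2|Q|$ for every cell, and*
$$|P_n\xi\chi v|\le Cr\sum_Q[v]_Q\int_Q\chi\tag{5.1}$$
*for all $v$ with $\|v\|_s<\infty$ and all weights of scale at least $w$. The constants depend only on $d$ and $s$.*

The proof is in the appendix. The complement of $\mathcal A$ contributes less than any power of $1/n$ to the expectations below.

Let $H=D^sf^*$. Divide the cube into $2^d$ closed cubes of side $1/2$, and fix one of them, $\Omega$. By interpolating between $H$ and the constant $H(0)$ with a cutoff, choose a periodic $C^2$ field $H'$ that equals $H$ on $\Omega$ and takes values in the interior of $\mathcal H$. Let
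$$U=F-f^*,\qquad U'=\{v\text{ on }\mathbb T^d:\|v\|_\infty\le1,\ H'+D^sv\in\mathcal H\}.$$
Let $u'$ minimize $\Phi(v)=P_n(v^2/2-\xi v)$ over $U'$, using the same data. Both $U$ and $U'$ are bounded in $\|\cdot\|_s$, and (4.1), Lemma 2.1 and Lemma 3.3 apply to $U'$ as well.

We shall test (4.1) with functions of the form $(1-\chi)v+\phi$. Suppose that $|D^jv|\le C\rho^{s-j}$ for $j\le s$ and that $\chi$ has scale $h\ge\rho$. The Leibniz rule gives
$$H+D^s\big((1-\chi)v+\phi\big)=(1-\chi)(H+D^sv)+\chi(H+J)+D^s\phi,\qquad|J|\le C\rho/h.\tag{5.2}$$
Let $\delta_0>0$ be smaller than the distance from the values of $H$ and $H'$ to the boundary of $\mathcal H$. By convexity, (5.2) lies in $\mathcal H$ provided that
$$h/\rho\text{ is large enough}\quad\text{and}\quad\operatorname{dist}(H+D^sv,\mathcal H)+|D^s\phi|\le\delta_0\chi/2.\tag{5.3}$$
The same holds for $H'$.

The first application is a sup-norm bound. For Lipschitz regression, Peng [14] obtains such a bound, also by local perturbation.

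**Lemma 5.3** *On $\mathcal A$, $|D^ju|+|D^ju'|\le Cw^{s-j}$ for $0\le j\le s$.*

**Proof:** Let $\rho^s=\|u\|_\infty=|u(x_0)|$. By (1.3), $|D^ju|\le C\rho^{s-j}$, so it suffices to show that $\rho\le Cw$. We may assume that $\rho/w$ is large.

Take $\chi=\chi_{\{x_0\},L\rho}$ for a large constant $L$. Then $(1-\chi)u\in U$, by (5.3) and pointwise convexity of the range constraint. Hence (4.1) and (5.1) give
$$P_n\chi u^2\le P_n\xi\chi u\le Cr\rho^d(\rho/w)^s.$$
Within distance $c\rho$ of $x_0$ we have $|u|\ge\rho^s/2$, so the left side is at least $c\rho^{2s+d}$. Thus $\rho^s\le Cr/w^s\le Cw^s$. The same argument applies to $u'$. ∎

All remaining test functions tend to zero uniformly, so they satisfy the range constraints for large $n$. If $v$ obeys the bounds of Lemma 5.3 and $\chi$ has scale at least $w$, then on $\mathcal A$,
$$|P_n(\xi-u)\chi v|+|P_n(\xi-u')\chi v|\le Cr\int\chi.\tag{5.4}$$

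**Proof:** *(of Theorem 5.1) (1)* We first compare $u$ with $u'$ on $\mathcal A$. Let $0\le\theta\le1$ be a smooth function supported in the interior of $\Omega$, with $|D^j\theta|\le C(Lw)^{-j}$. Choose it equal to 1 on $\Omega$ outside the layer of width $Lw$ along $\partial\Omega$. Put
$$v=u+\theta(u'-u),\qquad v'=u'-\theta(u'-u),\qquad\chi=\chi_{\partial\Omega,Lw}.$$
Since $H=H'$ on $\Omega$, the fields $H+D^sv$ and $H'+D^sv'$ lie in $\mathcal H$ outside the layer. In the layer they are within $C/L$ of $\mathcal H$, and $\chi\ge c$ there. So for a large constant $L$, (5.3) gives $(1-\chi)v\in U$ and $(1-\chi)v'\in U'$. Adding the two instances of (4.1) and using (5.4), we get
$$P_n\theta(u'-u)^2\le P_n(\xi-u)\chi v+P_n(\xi-u')\chi v'\le Crw.$$
By Lemma 5.3, the layer contributes at most $Crw$ to $P_nu^2$. Therefore
$$\mathbb EP_n1_\Omega u^2\le2\,\mathbb EP_n(u')^2+Crw.\tag{5.5}$$

It remains to bound $u'$. Let $\bar u=\mathbb Eu'$ and $t=r^{1/(2s+2)}$, so that $t/w\to\infty$. By Lemmas 3.3 and 2.1,
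$$\mathbb EP_n(u'-\bar u)^2\le C\epsilon_n^2.\tag{5.6}$$

Let $u'_\omega$ be the periodic minimizer for the data $(X_i+t\omega,\xi_i)$, and put $g=\int u'_\omega(\cdot+t\omega)\psi(\omega)\,d\omega$. Then $\mathbb Eg=T_t\bar u$ and $T_tH'+D^sg\in\mathcal H$. Since $|T_tH'-H'|\le Ct^2$, we have $(1-\eta)g\in U'$ with $\eta=Ct^2$.

The translated data have the same law as the original data. Convexity of $\Phi$ therefore gives $\mathbb E\Phi((1-\eta)g)\le(1-\eta)\mathbb E\Phi(u')$. Also $\mathbb E\Phi(u')\ge-Cr$ by Lemma 1.3. Hence, by (4.1),
$$\tfrac12\mathbb EP_n\big((1-\eta)g-u'\big)^2\le\mathbb E\Phi((1-\eta)g)-\mathbb E\Phi(u')\le Crt^2.$$
Lemma 2.1 and Jensen's inequality yield
$$\|(1-\eta)T_t\bar u-\bar u\|^2\le C(rt^2+\epsilon_n^2).\tag{5.7}$$

To bound $T_t\bar u$, fix $x_0$ and take $\chi=\chi_{\{x_0\},t}$ and $\phi=ct^s\psi((\cdot-x_0)/t)$, with $c$ small. On $\mathcal A$, (5.3) shows that $(1-\chi)u'\pm\phi\in U'$. By (4.1) and (5.4), $|P_n(\xi-u')\phi|\le Crt^d$.

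Let $\tilde u(x)=\mathbb E[u'(X_1)\mid X_1=x]$. The fitted values are unique, so the pairs $(X_i,u'(X_i))$ are exchangeable. Taking expectations therefore gives $|T_t\tilde u(x_0)|\le Crt^{-s}$. Moreover, $\|\tilde u-\bar u\|\le C\epsilon_n$ by (5.6). Hence $\|T_t\bar u\|\le C(rt^{-s}+\epsilon_n)$. Together with (5.6) and (5.7), this gives
$$\mathbb EP_n(u')^2\le C\big(\epsilon_n^2+r^{1+1/(s+1)}\big)\le C(\epsilon_n^2+rw),$$
because $s+1\le2s$. Sum (5.5) over the $2^d$ choices of $\Omega$ and apply Lemma 2.1.

*(2)* In this part, constants do not depend on $\delta$ unless they carry it as a subscript. The condition on $d$ says that $\epsilon_n^2=o(rw)$. Suppose that $\mathcal R_n=o(rw)$ along a subsequence. Then $\mathbb EP_nu^2=o(rw)$ as well.

Let $h=Lw$, where $L=L(\delta)$ is large. With $\beta$ as in Section 2.2, set
$$\chi=\tfrac12e^{-x_1/h},\qquad\phi_0=-(1-\delta)(-h)^s\chi,\qquad\phi_1=c_1\chi\beta.$$
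Then $D^s\phi_0=-\chi H$, and $|D^s\phi_1|\le\chi/2$ for small $c_1$. Use (5.2) with $v=u$ and $\phi=\phi_0+\phi_1$. The term $\chi H$ cancels, and $|J|\le C_\delta/L\le1/2$ on $\mathcal A$. So $(1-\chi)u+\phi\in U$, and (4.1) gives
$$P_n(\xi-u)\phi\le P_n\xi\chi u\quad\text{on }\mathcal A.$$

We have $\mathbb EP_n\xi\phi_0=0$. Each point is isolated with conditional probability at least $c$, so $\mathbb EP_n\xi\phi_1\ge crh$. Since $|\phi|\le Ch^s\chi$, the Cauchy–Schwarz inequality gives $\mathbb E|P_nu\phi|=o(rh)$. By (5.1) and Hölder's inequality, it follows that
$$c-o(1)\le C\Big(\frac1h\,\mathbb E\,1_{\mathcal A}\int\chi\,\big[(w^{-s}|u|)^q+|D^su|^q\big]\Big)^{1/q}.\tag{5.8}$$

On $\mathcal A$ we have $(w^{-s}|u|)^q\le C_\delta u^2/r$, so the first term contributes $o(1)$. For the second, $|H+D^su|\le1$ implies
$$|D^su|\le2\qquad\text{and}\qquad|D^su|^2\le2\delta-2(1-\delta)\partial_1^su.$$
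Approximate $e^{-y}/2$ within $\delta$ in $L_1(0,\infty)$ by a function in $C_c^\infty(0,\infty)$, and integrate by parts $s$ times. This gives
$$\mathbb E\Big|\int\chi\,\partial_1^su\Big|\le2\delta h+C_\delta h^{1/2-s}\,\mathbb E\|u\|=2\delta h+o(h).$$
Thus (5.8) forces $c\le C\delta^{1/q}$, which is false for small $\delta$. ∎

## A Appendix: Proofs of the probabilistic estimates

**Proof:** *(of Lemma 1.1)* By (L), $P|h_j|^k\le k!\,C^k\|w_j\|^2$ for $k\ge2$. As in the proof of Bernstein's inequality, it follows that
$$\mathbb E\exp\big(\pm\lambda n(P_n-P)h_j\big)\le\exp\big(Cn\lambda^2\|w_j\|^2\big),\qquad0<\lambda\le c.$$
Take $\lambda=c\theta$ with $c$ small. Then each variable $V_j$ under the maximum satisfies $\mathbb Ee^{\lambda nV_j}\le2$. By Jensen's inequality, $\mathbb E\max_jV_j\le\log(2N)/(\lambda n)$. ∎

**Proof:** *(of Lemma 1.2)* The $i$th martingale difference of $U_j$ is bounded in absolute value by $\epsilon(K(Y_i)+\mathbb EK(Y))/n$. The variable $K(Y_i)$ is subgaussian and independent of the past. Hence $\mathbb Ee^{\lambda(U_j-\mathbb EU_j)}\le e^{C\lambda^2\epsilon^2/n}$ for all $\lambda$, and the maximal inequality for subgaussian variables applies. ∎

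**Proof:** *(of Lemma 1.3)* Symmetrize, condition on the copies, and put $\bar e^2=n^{-1}\sum_ie_i^2$. Replacing $F$ by an $r_n$-net costs at most $\bar er_n$. The symmetrized process is subgaussian for the metric $\bar en^{-1/2}\|\cdot\|_\infty$. Chaining over the net [16] bounds its expected supremum by $C\bar en^{-1/2}r_n^{1-p/2}=C\bar er_n$. Finally, $\mathbb E\bar e\le(\mathbb Ee^2)^{1/2}$. ∎

**Proof:** *(of Lemma 5.2)* Each cell has expected count $m=nw^d\asymp\sqrt n$, so the bounds on $P_nQ$ follow from Bernstein's inequality. Condition on a design that satisfies them.

Rescale $Q$ to the unit cube and divide $v$ by $w^s$. The set $\{[v]_Q\le1\}$ becomes a bounded subset of the Sobolev space $W^{s,q}$. Since $sq>d$, it is uniformly bounded and has sup-norm entropy at most $C\epsilon^{-d/s}$ [5]. The chaining argument above shows that the supremum of the Gaussian sum over this set has mean at most $Cm^{1-s/d}$.

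This supremum is a $C\sqrt m$-Lipschitz function of the noise. So it is at most $Cm^{1-s/d}$ except with probability $\exp(-m^{1-2s/d})$. Undoing the scaling and taking a union bound over the cells, we get
$$|P_n\xi v1_Q|\le Cn^{-1}w^sm^{1-s/d}[v]_Q=Cr|Q|[v]_Q\quad\text{for all }Q\text{ and }v.$$
A weight of scale at least $w$ varies by a bounded factor on each cell. The quantity $[v]_Q$ is equivalent to the full $W^{s,q}$ norm of the rescaled function, so the Leibniz rule gives $|Q|[\chi v]_Q\le C[v]_Q\int_Q\chi$. Summing over the cells proves (5.1). ∎

## References

[1] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

[2] P. L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135:311–334, 2006.

[3] P. L. Bartlett, S. Mendelson, and P. Philips. On the optimality of sample-based estimates of the expectation of the empirical minimizer. *ESAIM: Probability and Statistics*, 14:315–337, 2010.

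[4] L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97:113–150, 1993.

[5] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355, 1967.

[6] E. M. Bronshtein. $\epsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[7] S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014.

[8] Z. Cheng and Z. Zhang. On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956, 2026.

[9] Q. Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics*, 49:2642–2671, 2021.

[10] L. Hörmander. The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis*, 62:1–52, 1976.

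[11] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34:2593–2656, 2006.

[12] G. Kur, F. Gao, A. Guntuboyina, and B. Sen. Convex regression in multidimensions: Suboptimality of least squares estimators. *Annals of Statistics*, 52, 2024.

[13] G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

[14] Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.

[15] A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

[16] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[17] X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.
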